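\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bup}{\beta^{\uparrow}}

\title{The Unavoidable Social Cost of Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that resists gaming makes qualified people pay to be accepted. Milli, Miller, Dragan, and Hardt called this cost the social burden. In a one-dimensional model with exact best responses, they showed that accuracy gained through robustness always raises it.

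We determine how much of the burden is unavoidable when costs add up over many features. For an arbitrary population, a linear program gives each individual's least burden over all decision procedures, including secret, randomized, and interactive ones. Under a standard cryptographic assumption, one public deterministic classifier attains this value, up to arbitrarily small slack, for all polynomial-time individuals at once. For features that are independent given a latent type, we also determine the least burden under exact best responses and show that scorecards attain it.

The two answers can be as far apart as possible. On one population with a common convex cost, every accurate classifier makes qualified best responders spend nearly the whole value of acceptance. Against polynomial-time individuals, our classifier is almost perfectly accurate and costs them almost nothing.
\end{abstract}

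\section{Introduction}

People adapt to the rules that judge them. An institution that anticipates this will demand more of its applicants, and qualified applicants must then work harder for a decision they already deserved. Milli et al.~\cite{mmdh} measured this effect by the \emph{social burden}, the expected cost of acceptance to a positive individual. They proved that robustness to gaming is paid for in social burden, and that disadvantaged groups pay more.

Their theorems concern a model in which costs depend on a single score and individuals compute exact best responses. The institution can then do nothing but move a threshold. Real classifiers use many features, and Milli et al.\ themselves doubt that people respond optimally. This leaves open the question behind their work. How much of the burden is forced by the need to keep unqualified people out, and how much comes from the way we model and build classifiers?

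We answer this question for costs that add up over many features, each of which is cheap on its own. The answer depends on computation. An exact best response searches an exponentially large feature space. Guarding against such a search can cost qualified individuals almost everything, even when guarding against every feasible search would cost them almost nothing.

The classifier that exploits this difference is simple. An applicant proposes a lottery over feature vectors. She may propose any lottery that is expensive, on average, for the people the institution wants to exclude. A public hash of her proposal then draws a vector from the lottery, and she is accepted if she presents that vector. The institution keeps no secrets, audits nobody, and does not randomize its decision.

\subsection{Our Contributions}

\begin{enumerate}
\item We identify the least burden that any decision procedure can place on an individual while excluding a given set of others (Theorem~\ref{thm:lower}). A single hashed classifier attains it for everyone (Theorem~\ref{thm:hash}). These results assume nothing about the distribution of features, and every individual may have her own private costs.

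\item For populations made of latent types, we find the least burden under exact best responses. It is given by the same kind of linear program with added monotonicity constraints. Every deterministic classifier, however complex, is approximately equivalent to a combination of additive scorecards (Theorem~\ref{thm:br}).

\item We show that exact best response can account for essentially the whole trade-off. For any small $\gamma>0$ there is a population on which every classifier with accuracy $\U$ costs best-responding positives at least $2\U-1-6\gamma$. Against polynomial-time individuals, the hashed classifier has accuracy $1-o(1)$ and burden at most $3\gamma$ (Theorem~\ref{thm:sep}).

\item Under best responses, the gap between groups grows with robustness even when the institution uses the least burdensome classifier (Theorem~\ref{thm:gap}). An arbitrarily small cost disadvantage can force the exclusion of an entire qualified group, which the hashed classifier accepts (Corollary~\ref{cor:gap}).
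\end{enumerate}

\section{Model}\label{sec:model}

\paragraph{\textbf{Individuals and costs.}}
There are $n$ features. Feature $i$ takes values in a set $\X_i\subset\mathbb{R}$ of size at most $d$, and $\X=\prod_i\X_i$. A \emph{cost profile} is a function
\[
c(z)=\sum_{i=1}^n c_i(z_i),\qquad c_i:\X_i\to[0,L/n].
\]
An individual has a label $y\in\{0,1\}$ and a cost profile that vanishes at her true features. She pays $c(z)$ to present $z$, and acceptance is worth $1$. The institution observes neither her true features nor her profile. We think of $L\ge1$ as a constant and of $n$ as large. In computational statements, all numbers are rationals whose length is bounded by a fixed polynomial in $n$.

\paragraph{\textbf{Classifiers and procedures.}}
A \emph{classifier} is a published function $f(z,w)\in\{0,1\}$ of the presented features $z$ and a costless message $w$ of bounded length. A \emph{randomized} classifier takes values in $[0,1]$. More generally, a \emph{procedure} is any protocol in which the two sides exchange costless messages, the individual presents one vector $z$, and the institution decides. A procedure may use secret randomness. The \emph{institutional utility} $\U$ is the probability that the decision equals $y$.

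\paragraph{\textbf{Behavior.}}
A \emph{best responder} maximizes $f(z,w)-c(z)$. Messages are of no use against best responders, since $f$ can be replaced by $\max_w f(z,w)$, so we omit $w$ when discussing them.

A \emph{bounded} individual searches for responses with an arbitrary efficient algorithm and uses the best one she finds. Her options always include doing nothing and following the institution's published recommendation.

\paragraph{\textbf{Social burden.}}
As in~\cite{mmdh}, the \emph{individual burden} of a deterministic classifier is $b_f(c)=\min\{c(z):f(z,w)=1\text{ for some }w\}$. The \emph{social burden} is $\E[b_f(c)\mid y=1]$.

Our main lower bounds apply to the cost that individuals actually pay. This cost is defined for every procedure, and for best responders it is at most $b_f$. Our upper bounds exhibit an accepted response, so they bound both quantities.

\section{The Burden That No Procedure Can Avoid}\label{sec:general}

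Fix a nonempty set $N$ of cost profiles that the institution wants to exclude. It could be the set of profiles that are more likely negative than positive, but any set will do. We first bound the burden on everyone else from below. We then construct a classifier that meets the bound.

\subsection{A Lower Bound}

A \emph{lottery} is a product distribution $\mu=\mu_1\times\dots\times\mu_n$ on $\X$. We write $c(\mu)=\E_{z\sim\mu}\,c(z)$.

\begin{definition}[Unavoidable burden]
The unavoidable burden of profile $c$ at \emph{robustness level} $r$ is
\[
\beta_N(c,r)=\min\{c(\mu):\ \mu\text{ a lottery},\ c'(\mu)\ge r\text{ for all }c'\in N\},
\]
with value $\infty$ if no lottery qualifies.
\end{definition}

This is a linear program in the marginals $\mu_i$. Its value is convex and non-decreasing in $r$.

\begin{theorem}\label{thm:lower}
In any procedure, suppose an individual with profile $c$ is accepted with probability $q$, and every member of $N$ is accepted with probability at most $q-r$. Suppose also that no member of $N$ would gain by copying that individual's strategy. Then the individual's expected cost is at least $\beta_N(c,r)$.
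\end{theorem}
\begin{proof}
Let $\mu_i$ be the distribution of the $i$th feature that she presents. By additivity her expected cost is $c(\mu)$. A member $c'$ of $N$ who copies her obtains expected utility $q-c'(\mu)$. This is at most that member's actual expected utility, which is at most $q-r$. Hence $c'(\mu)\ge r$ for all $c'\in N$.
\end{proof}

The theorem does not require anyone to optimize. It only requires that advice on how to get accepted can be passed around.

\subsection{A Classifier That Attains the Bound}

Suppose that a classifier must cost every member of $N$ at least $r$, even after an exhaustive search. Then it can accept only points $z$ with $c'(z)\ge r$ for all $c'\in N$. The least burden is the program above restricted to point masses, which is an integer program. Against bounded individuals, we can attain its linear relaxation.

Fix $\eps\in(0,1)$ and let $\ell=\lceil\log_2(Ld/\eps)\rceil$. Call a lottery \emph{dyadic} if its marginal probabilities are multiples of $2^{-\ell}$. Any lottery can be rounded to a dyadic one without enlarging its support, so that no profile's expected cost changes by more than $Ld2^{-\ell}\le\eps$.

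For dyadic $\mu$ and $u\in(\{0,1\}^\ell)^n$, let $z(\mu,u)$ be the vector whose $i$th coordinate is drawn from $\mu_i$ by inverse transform sampling with the bits $u_i$. If $u$ is uniform, then $z(\mu,u)\sim\mu$.

\begin{definition}[Hashed classifier]
Let $H$ be a public function from dyadic lotteries to $(\{0,1\}^\ell)^n$. The hashed classifier accepts features $z$ with message $\mu$ if and only if
\[
c'(\mu)\ge r+\eps\ \text{ for all }c'\in N
\qquad\text{and}\qquad
z=z(\mu,H(\mu)).
\]
It recommends that individual $c$ solve the program for $\beta_N(c,r+2\eps)$, round the solution to a dyadic $\mu$, and submit $\mu$ together with $z(\mu,H(\mu))$.
\end{definition}

The classifier uses no information about the people it accepts. If $N$ is an explicit list, or a union of polynomially many explicitly described polytopes, then the test and the recommendation take polynomial time and one evaluation of $H$.

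Cheap accepted responses for members of $N$ may well exist. We need them to be hard to find. Call $\mu$ \emph{atypical} for $c$ if $|c(z(\mu,H(\mu)))-c(\mu)|\ge\eps$. We draw $H$ independently of the population in one of two ways.

\begin{lemma}\label{lem:hash}
Fix a profile $c$ and a search algorithm, which may depend on $c$. Let $\delta_0$ be the probability that the algorithm outputs a lottery that is atypical for $c$.
\begin{enumerate}
\item[(i)] If $H$ is a uniformly random function and the algorithm evaluates it at most $M$ times, then $\delta_0\le2(M+1)\exp(-2n\eps^2/L^2)$.
\item[(ii)] Assume that learning with errors (LWE) is hard for polynomial-size circuits, and let $L,d,\eps$ be constants. There is a polynomial-time function $H$, described by a public random key, for which $\delta_0=n^{-\omega(1)}$ for every polynomial-size algorithm that is given the key.
\end{enumerate}
\end{lemma}
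\begin{proof}
For (i), add one evaluation at the algorithm's output. Whenever $H$ is evaluated at a new $\mu$, its value is uniform and independent of the past. Thus $c(z(\mu,H(\mu)))$ is a sum of $n$ independent terms in $[0,L/n]$ with mean $c(\mu)$. Hoeffding's inequality and a union bound finish the proof. Part (ii) is proved in Appendix~\ref{app}.
\end{proof}

In (i), $M$ may count the evaluations made by the whole population, and it may be exponential in $n$. The guarantee therefore survives when applicants pool what they learn.

\begin{theorem}\label{thm:hash}
In either setting of Lemma~\ref{lem:hash}, each of the following holds for any given individual, except with the probability $\delta_0$ bounded there.
\begin{enumerate}
\item[(a)] If her profile is in $N$, she finds no accepted response of cost at most $r$.
\item[(b)] If her profile $c$ has $\beta_N(c,r+2\eps)<\infty$, the recommended response is accepted and costs her at most $\beta_N(c,r+2\eps)+2\eps$.
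\end{enumerate}
\end{theorem}
\begin{proof}
If $(z,\mu)$ is accepted and $c'(z)\le r$ for $c'\in N$, then $\mu$ is atypical for $c'$. This gives (a).

For (b), the rounded lottery costs every member of $N$ at least $r+\eps$, so the response is accepted. Its expected cost to $c$ is at most $\beta_N(c,r+2\eps)+\eps$. Unless the lottery is atypical, the realized cost exceeds this by less than $\eps$.
\end{proof}

Take $r=1$. The hashed classifier then rejects the members of $N$, and it accepts everyone whose bound in (b) is below $1$. By Theorem~\ref{thm:lower}, any procedure that rejects each member of $N$ and accepts $c$, each with probability $1-\delta$, charges $c$ at least $\beta_N(c,1-2\delta)$. The two bounds meet as $\eps,\delta\to0$, provided some level above $1$ is feasible. Secrecy, interaction, and randomized decisions then offer no further reduction in burden.

\begin{example}[Versatile applicants]\label{ex:versatile}
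Each feature takes three values. For a given individual, some values are free and the others cost $12/n$, independently across features. For a negative, two random values are free. For a positive, all three are free with probability $1/2$, and otherwise one random value is free.

Under every deterministic classifier, a negative is at least as likely as a positive to have $b_f\le1$. To see this, change the coordinates from positive to negative one at a time. Fix the costs of all coordinates but $i$, and let $\phi(v)$ be their least total over accepted vectors with $z_i=v$. Then $b_f\le1$ exactly when $\min\phi+12/n\le1$ or some free value lies in $S=\{v:\phi(v)\le1\}$. For $|S|=1,2,3$, the latter event has probability $2/3,5/6,1$ for a positive and $2/3,1,1$ for a negative. With balanced labels and ties broken toward acceptance, accuracy against best responders is thus at most $1/2$.

Now let a positive propose the lottery that is uniform over her free values. With high probability she has at least $0.4n$ entirely free features, and then the lottery costs every negative at least $1.6$. So against bounded individuals, the hashed classifier with $r=1$ and $\eps=0.1$ has accuracy $1-o(1)$, and almost all positives pay nothing.
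\end{example}

\section{The Price of Best Responses}\label{sec:types}

Example~\ref{ex:versatile} gives the two classes different cost functions. We now show that best responses can be just as damaging when everyone has the same convex cost. This requires a lower bound against all classifiers, including those that let a fraction of the negatives through. We obtain one by solving the best-response problem for a broad class of populations.

\subsection{Latent Types}

Each individual has one of $k$ unobserved \emph{types}. The type may encode her qualification, her group, and her ability to game. Given type $\theta$, her true features $x_i\sim P_{\theta,i}$ are independent, and her profile is $c_i=c_{\theta,i}(x_i,\cdot)$. The institution wants to exclude a set $\Theta_0$ of types.

We assume that every $c_{\theta,i}$ satisfies the \emph{likelihood condition}
\begin{equation}\label{eq:monge}
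c_{\theta,i}(x',z')-c_{\theta,i}(x',z)\le c_{\theta,i}(x,z')-c_{\theta,i}(x,z)
\qquad\text{for }x<x',\ z<z'.
\end{equation}
This is the discrete form of the condition of the same name in~\cite{mmdh}. It holds for every convex function of $z-x$.

Throughout this section, $p=\exp(-2n\eps^2/L^2)$ and $\delta=5kp$, and $n$ is large enough that $\delta<1$. Consider a function of $n$ independent variables, each of which can change it by at most $L/n$. By McDiarmid's inequality, it deviates from its mean by $\eps$ in a given direction with probability at most $p$. We call this fact \emph{concentration}.

\begin{definition}[Plans]
A \emph{plan} $K$ for type $\theta$ gives a distribution $K_i(\cdot\mid x)$ on $\X_i$ for every feature $i$ and every $x$ in the support of $P_{\theta,i}$. It is \emph{monotone} if each $K_i(\cdot\mid x)$ is stochastically non-decreasing in $x$. Put $\bar c_{\eta,i}(x',x)=\sum_zK_i(z\mid x)\,c_{\eta,i}(x',z)$. The plan's \emph{burden}, and its \emph{imitation cost} for type $\eta$, are
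\[
B(K)=\sum_i\E_{x\sim P_{\theta,i}}\bar c_{\theta,i}(x,x),
\qquad
D_\eta(K)=\sum_i\min_{\pi_i}\E_{(x',x)\sim\pi_i}\bar c_{\eta,i}(x',x),
\]
where $\pi_i$ ranges over couplings of $P_{\eta,i}$ and $P_{\theta,i}$. Define
\[
\beta_\theta(r)=\min\{B(K):D_\eta(K)\ge r\text{ for all }\eta\in\Theta_0\},
\]
and let $\bup_\theta(r)$ be the same minimum over monotone plans.
\end{definition}

We will show that $\beta_\theta$ is the least burden against bounded individuals, and that $\bup_\theta$ is the least burden against best responders. The lower bounds rest on imitation, and the upper bounds on duality.

\begin{lemma}[Imitation]\label{lem:imitate}
Fix a procedure and a strategy for type $\theta$. Let $K_i(\cdot\mid x)$ be the distribution of the presented $z_i$ given $x_i=x$. Then the strategy has expected cost $B(K)$. Every type $\eta$ can reproduce its distribution of presented features and decisions at expected cost $D_\eta(K)$.
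\end{lemma}
\begin{proof}
The first claim is additivity. For the second, an individual of type $\eta$ with features $x'$ draws each $x_i$ independently from the optimal coupling $\pi_i$, conditioned on $x'_i$. She then acts as type $\theta$ would with features $x$. The vector $x$ has distribution $\prod_iP_{\theta,i}$, so the outcome has the required distribution. Given $(x'_i,x_i)$, the other coordinates of $x$ keep their original distribution. Hence $z_i\sim K_i(\cdot\mid x_i)$, and feature $i$ costs her $\E_{\pi_i}\bar c_{\eta,i}$ in expectation.
\end{proof}

\begin{lemma}[Potentials]\label{lem:dual}
Let $P,Q$ be distributions on finite sets, and let $h(v,w)\in[0,L/n]$. There are functions $\alpha,\psi$ with $\alpha(v)+\psi(w)\le h(v,w)$ for all $v,w$, such that $\E_P\alpha+\E_Q\psi$ is the minimum of $\E h$ over couplings of $P$ and $Q$. Each of $\alpha,\psi$ takes values in an interval of length $L/n$.
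\end{lemma}
\begin{proof}
Take an optimal dual solution of the transportation problem. Replace $\psi$ by $\min_v[h(v,\cdot)-\alpha(v)]$, and then $\alpha$ by $\min_w[h(\cdot,w)-\psi(w)]$. Both steps preserve feasibility and optimality, and they give the stated ranges.
\end{proof}

Writing $D_\eta$ in this dual form shows that $\beta_\theta$ and $\bup_\theta$ are linear programs of size polynomial in $n$, $d$, and $k$.

\begin{theorem}[Bounded individuals]\label{thm:bounded}\leavevmode
\begin{enumerate}
\item[(a)] In any procedure, suppose the acceptance rate of type $\theta$ exceeds that of every type in $\Theta_0$ by at least $r$, and none of those types would gain from the imitation in Lemma~\ref{lem:imitate}. Then type $\theta$ pays at least $\beta_\theta(r)$ in expectation.
\item[(b)] There is a hashed classifier with the following guarantees, each of which fails with probability at most $\delta+\delta_0$. An individual of a type in $\Theta_0$ finds no accepted response of cost at most $r$. An individual of any type $\theta$ is recommended an accepted response of cost at most $\beta_\theta(r+4\eps)+3\eps$, if this is finite.
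\end{enumerate}
\end{theorem}
\begin{proof}
For (a), let $q_\theta$ be the acceptance rate of $\theta$ and let $K$ be its plan. Imitation gives type $\eta\in\Theta_0$ utility $q_\theta-D_\eta(K)$. This is at most its acceptance rate, so $D_\eta(K)\ge r$.

For (b), let $K^\theta$ be optimal at level $r+4\eps$, for each $\theta$ for which this level is feasible. Apply Lemma~\ref{lem:dual} to each term of $D_\eta(K^\theta)$ to get potentials $\alpha_i^{\theta\eta},\psi_i^{\theta\eta}$. Let $N$ consist of the profiles $c'_i=\E_{x'\sim\nu_i}c_{\eta,i}(x',\cdot)$, where $\eta\in\Theta_0$ and the distributions $\nu_i$ satisfy
\[
\sum_i\E_{\nu_i}\alpha_i^{\theta\eta}\ge\sum_i\E_{P_{\eta,i}}\alpha_i^{\theta\eta}-\eps\qquad\text{for all such }\theta.
\]
This is a union of at most $k$ explicit polytopes. Take each $\nu_i$ to be the point mass at an individual's true feature. Concentration shows that an individual of an excluded type belongs to $N$ except with probability $kp$.

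Now take an individual of type $\theta$ with features $x$ and profile $c$, and let $\mu_i=K_i^\theta(\cdot\mid x_i)$. Except with probability $(k+1)p$, we have $c(\mu)\le B(K^\theta)+\eps$, and each sum $\sum_i\psi_i^{\theta\eta}(x_i)$ is at least its mean minus $\eps$. In that case every $c'\in N$ satisfies
\[
c'(\mu)\ge\sum_i\E_{\nu_i}\alpha_i^{\theta\eta}+\sum_i\psi_i^{\theta\eta}(x_i)\ge D_\eta(K^\theta)-2\eps\ge r+2\eps.
\]
Thus $\beta_N(c,r+2\eps)\le\beta_\theta(r+4\eps)+\eps$, and Theorem~\ref{thm:hash} applies.
\end{proof}

\subsection{The Least Burden Under Best Responses}

So far we have not used the likelihood condition. Its role is to restrict the plans that a classifier can induce in best responders.

\begin{lemma}\label{lem:mono}
Let $F:\X\to\mathbb{R}\cup\{-\infty\}$ be finite somewhere. Suppose type $\theta$ maximizes $F(z)-\sum_ic_{\theta,i}(x_i,z_i)$ and breaks ties by a fixed order on $\X$. Then the resulting plan is monotone.
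\end{lemma}
\begin{proof}
Let $x,x'$ differ only in that $x_i<x'_i$, and let $z,z'$ be their responses. Suppose $z_i>z'_i$. Write $V_x$ for the objective at $x$. Optimality and~\eqref{eq:monge} give
\[
0\le V_x(z)-V_x(z')\le V_{x'}(z)-V_{x'}(z')\le0.
\]
So $z$ and $z'$ are both maximizers at both points, and the tie-breaking rule forces $z=z'$, a contradiction. Hence $z_i$ is non-decreasing in $x_i$. Averaging over the other features, which are independent of $x_i$, proves the lemma.
\end{proof}

Conversely, the randomness in a monotone plan can be drawn once and published. Let $x_{\theta,i}(u)$ be the quantile function of $P_{\theta,i}$, and let $U$ be uniform on $(0,1)$. A \emph{target} $\tau$ consists of non-decreasing functions $\tau_i:(0,1)\to\X_i$. Its cost to type $\theta$ is
\[
T_\theta(\tau)=\sum_i\int_0^1c_{\theta,i}\big(x_{\theta,i}(u),\tau_i(u)\big)\,du.
\]
Under~\eqref{eq:monge}, the quantile coupling minimizes expected cost among all couplings~\cite{hoffman}. So the $i$th term is the optimal cost of transporting $P_{\theta,i}$ to the distribution of $\tau_i(U)$.

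\begin{lemma}\label{lem:target}
For every monotone plan $K$ of type $\theta$ there is a random target, with independent coordinates, such that $\E T_\theta(\tau)=B(K)$ and $\E T_\eta(\tau)\ge D_\eta(K)$ for all $\eta$. Moreover,
\begin{equation}\label{eq:target}
\bup_\theta(r)=\min\{\E T_\theta(\tau):\ \tau\text{ a random target},\ \E T_\eta(\tau)\ge r\text{ for all }\eta\in\Theta_0\}.
\end{equation}
\end{lemma}
\begin{proof}
Draw $V_1,\dots,V_n$ independently and uniformly from $(0,1)$. Let $\tau_i(u)$ be the $V_i$-quantile of $K_i(\cdot\mid x_{\theta,i}(u))$, which is non-decreasing in $u$ because $K$ is monotone. Then
\[
\E T_\eta(\tau)=\sum_i\E\,\bar c_{\eta,i}\big(x_{\eta,i}(U),x_{\theta,i}(U)\big).
\]
This is at least $D_\eta(K)$, and it equals $B(K)$ when $\eta=\theta$.

Conversely, given a random target independent of $U$, let $K_i(\cdot\mid x)$ be the distribution of $\tau_i(U)$ given $x_{\theta,i}(U)=x$. This plan is monotone and has burden $\E T_\theta(\tau)$. Given any coupling $(x',x)$ of $P_{\eta,i}$ and $P_{\theta,i}$, draw $U$ conditionally on $x_{\theta,i}(U)=x$. For each value of $\tau$, this couples $P_{\eta,i}$ with the distribution of $\tau_i(U)$, so it costs at least the $i$th term of $T_\eta(\tau)$. Hence $D_\eta(K)\ge\E T_\eta(\tau)$.
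\end{proof}

A \emph{scorecard} is a test of the form $\sum_i\psi_i(z_i)\ge t$. A \emph{scorecard rule} accepts a union of at most $k$ sets, each defined by at most $k$ scorecards.

\begin{lemma}\label{lem:score}
For every monotone plan $K$ of type $\theta$ there is a set $A$, defined by $k$ scorecards, with two properties. An individual of type $\theta$ can reach $A$ at cost at most $B(K)+2\eps$, except with probability $(k+1)p$. An individual of any type $\eta$ must pay at least $D_\eta(K)-3\eps$ to reach $A$, except with probability $p$.
\end{lemma}
\begin{proof}
Draw $\tau$ as in Lemma~\ref{lem:target}. By concentration, with probability at least $1-(k+1)p>0$,
\[
T_\theta(\tau)\le B(K)+\eps\qquad\text{and}\qquad T_\eta(\tau)\ge D_\eta(K)-\eps\ \text{ for all }\eta.
\]
Fix such a $\tau$, and let $Q_i$ be the distribution of $\tau_i(U)$. Let $\alpha_i^\eta,\psi_i^\eta$ be potentials for transporting $P_{\eta,i}$ to $Q_i$ at cost $c_{\eta,i}$. Define
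\[
A=\Big\{z:\ \sum_i\psi_i^\eta(z_i)\ge\sum_i\E_{Q_i}\psi_i^\eta-\eps\ \text{ for all }\eta\Big\}.
\]

Generate an individual of type $\theta$ as $x_i=x_{\theta,i}(U_i)$ with independent uniform $U_i$, and let $z_i=\tau_i(U_i)$. Except with probability $(k+1)p$, the vector $z$ passes all $k$ scorecards and costs her at most $T_\theta(\tau)+\eps$.

For an individual of type $\eta$, the sum $\sum_i\alpha_i^\eta(x_i)$ is at least its mean minus $\eps$, except with probability $p$. Every $z\in A$ then costs her at least $\sum_i\alpha_i^\eta(x_i)+\sum_i\psi_i^\eta(z_i)\ge T_\eta(\tau)-2\eps$.
\end{proof}

\begin{theorem}[Best responders]\label{thm:br}\leavevmode
\begin{enumerate}
\item[(a)] Let individuals best respond to a classifier, possibly randomized, with arbitrary tie-breaking. If the acceptance rate of type $\theta$ exceeds that of every type in $\Theta_0$ by at least $r$, then type $\theta$ pays at least $\bup_\theta(r)$ in expectation.
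\item[(b)] There is a scorecard rule $g$ with $b_g>r$ for all but a $\delta$ fraction of each type in $\Theta_0$, and $b_g\le\bup_\theta(r+4\eps)+2\eps$ for all but a $\delta$ fraction of each type $\theta$. It can be found in randomized polynomial time.
\item[(c)] For every deterministic classifier $f$ that accepts some point, there is a scorecard rule $g$ with $|b_g-b_f|\le4\eps$ for all but a $\delta$ fraction of each type.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), consider two tie-breaking orders, one favoring high values of $f$ and one favoring low values. Both give type $\theta$ its actual utility, and its actual acceptance rate $q_\theta$ lies between theirs. Some random choice between the two orders therefore reproduces both $q_\theta$ and the actual expected cost. By Lemma~\ref{lem:mono}, the plan $K$ of this strategy is a mixture of monotone plans, so it is monotone. A best responder does at least as well as an imitator. Thus $q_\theta-D_\eta(K)\le q_\theta-r$ for every $\eta\in\Theta_0$, and $B(K)\ge\bup_\theta(r)$.

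For (b), apply Lemma~\ref{lem:score} to an optimal monotone plan at level $r+4\eps$, for each type that has one. Let $g$ accept the union of the resulting sets. Every step is a linear program or a random draw.

For (c), let $m_\theta$ be the mean of $b_f$ over type $\theta$. Let $K^\theta$ be the plan of moving to the cheapest accepted point, with ties broken by a fixed order. It is monotone by Lemma~\ref{lem:mono}, applied with $F=0$ on accepted points and $F=-\infty$ elsewhere. An imitator also ends at an accepted point, so
\begin{equation}\label{eq:means}
B(K^\theta)=m_\theta\qquad\text{and}\qquad D_\eta(K^\theta)\ge m_\eta\ \text{ for all }\theta,\eta.
\end{equation}
Let $g$ accept the union of the sets that Lemma~\ref{lem:score} gives for these plans. For type $\eta$ we get $m_\eta-3\eps\le b_g\le m_\eta+2\eps$, except with probability $(2k+1)p$. One feature changes $b_f$ by at most $L/n$, so $|b_f-m_\eta|\le\eps$ except with probability $2p$. Finally, $(2k+3)p\le\delta$.
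\end{proof}

Part (c) is the many-feature counterpart of the reduction to thresholds in~\cite[Lemma 3.1]{mmdh}. Parts (a) and (b) also match at intermediate accuracies. If $r\le1$ and the burden bound in (b) is below $r$, then the randomized classifier $1-r+rg$ separates the acceptance rates by at least $r-2\delta$.

\subsection{Comparing the Two Burdens}

Sometimes monotonicity costs nothing. For binary features, a non-monotone $K_i$ can be replaced by its average over $x\sim P_{\theta,i}$. By~\eqref{eq:monge} this does not raise $B$. It does not lower $D_\eta$ either, since it restricts the imitator to the independent coupling. So $\beta_\theta=\bup_\theta$ for binary features.

With four values per feature, the difference can be nearly the whole value of acceptance.

\begin{theorem}\label{thm:sep}
For every rational $\gamma\in(0,1/6]$ and every $n$ there is a population with the following properties. Labels are balanced. Features are i.i.d.\ given the label, with a non-decreasing likelihood ratio. Everyone has the same cost, under which lowering a feature is free and raising it costs a convex function of the increase. Furthermore:
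\begin{enumerate}
\item[(a)] Against best responders, every classifier, deterministic or randomized, makes positives pay at least $2\U-1-6\gamma$ in expectation.
\item[(b)] Assuming LWE, as $n\to\infty$ a public, deterministic, polynomial-time classifier has $\U=1-o(1)$ against polynomial-time individuals. Its social burden and the expected cost paid by positives are at most $3\gamma$. These quantities are averaged over the public key.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\X_i=\{0,1,2,3\}$, $s=\gamma^3$, and $t=\gamma^5$. A feature of a positive equals $1$ with probability $s$ and equals $2$ otherwise. A feature of a negative equals $0$ with probability $t$, and otherwise is distributed like that of a positive.

Moving a feature from $x$ to $z$ costs $\frac{2}{nt}\varphi(z-x)$, where
\[
\varphi(j)=0\ \text{ for }j\le0,\qquad\varphi(1)=\gamma,\qquad\varphi(2)=1,\qquad\varphi(3)=\gamma^{-3}.
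\]
The function $\varphi$ is convex, so~\eqref{eq:monge} holds. Here $L=2\gamma^{-8}$. The two labels are the types, and the negatives are excluded. We compute the costs of a single feature in units of $\varphi$. Multiplying their average over the features by $2/t$ gives total costs.

\emph{A cheap plan.} Leave the value $2$ alone. Raise the value $1$ to $3$ with probability $\gamma^3$, and otherwise leave it alone. The burden per feature is $s\gamma^3=\gamma t$. A negative with value $0$ pays $1$ to imitate the value $2$. She pays at least $\gamma^3\varphi(3)=1$ to imitate the value $1$. So the imitation cost per feature is at least $t$, and $\beta_+(2)\le2\gamma$.

Apply Theorem~\ref{thm:bounded}(b) with $r=1$ and $\eps=\gamma/8$. All but $o(1)$ of the negatives are rejected. All but $o(1)$ of the positives are accepted at cost at most $2\gamma+3\eps$, and no burden exceeds $L$. This proves (b).

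\emph{No cheap monotone plan.} By taking quantiles, we can write a monotone plan for one feature as a mixture of maps $1\mapsto v_1$, $2\mapsto v_2$ with $v_1\le v_2$. Such a map has burden
\[
B_0=s\,\varphi(v_1-1)+(1-s)\,\varphi(v_2-2).
\]
Let the negative imitate through the quantile coupling. It matches her value $0$ to the value $1$ with mass $t$, and her value $1$ to the value $2$ with mass $t(1-s)$. All remaining mass is matched to equal values. Her cost therefore exceeds $B_0$ by
\[
t\,[\varphi(v_1)-\varphi(v_1-1)]+t(1-s)\,[\varphi(v_2-1)-\varphi(v_2-2)].
\]
We bound the two terms by cases.
\begin{itemize}
\item If $v_1\le1$, the first term is at most $\gamma t$.
\item If $v_1=2$, then $B_0\ge s\gamma=\gamma^4$, and the first term is at most $t\le\gamma B_0$.
\item If $v_1=3$, monotonicity forces $v_2=3$. Then $B_0\ge\gamma$, and the first term is at most $t\gamma^{-3}=\gamma^2\le\gamma B_0$.
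\item If $v_2\le2$, the second term is at most $\gamma t$.
\item If $v_2=3$, then $B_0\ge(1-s)\gamma$, and the second term is at most $t(1-s)\le\gamma B_0$.
\end{itemize}
So her cost is at most $(1+2\gamma)B_0+2\gamma t$. Averaging over maps and summing over features gives $D_-(K)\le(1+2\gamma)B(K)+4\gamma$ for every monotone plan. Hence
\begin{equation}\label{eq:sep}
\bup_+(r)\ge\frac{r-4\gamma}{1+2\gamma}\ge r-6\gamma\qquad\text{for }r\le1.
\end{equation}
With balanced labels, the two acceptance rates differ by $2\U-1$. Theorem~\ref{thm:br}(a) now proves (a).
\end{proof}

The cheap plan asks an applicant to excel on a small random sample of her weak features. A best responder can search for a sample that avoids her very weakest ones, and a bounded individual cannot.

Some hardness assumption is necessary. If $\mathrm{P}=\mathrm{NP}$, best responses to a polynomial-time classifier can be found in polynomial time, and (a) applies to bounded individuals too.

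\section{Fairness to Subpopulations}\label{sec:fair}

The classifiers in Theorems~\ref{thm:bounded} and~\ref{thm:br} give all types their least burden simultaneously. Once the excluded types and the robustness level are fixed, groups therefore do not compete for a low burden. Any remaining gap can be narrowed only by making the better-off group pay more than necessary.

Under best responses, this remaining gap still grows with robustness. Let $a$ and $b$ be two positive types. Say that $b$ is \emph{disadvantaged} if, for every feature $i$,
\[
x_{b,i}(u)\le x_{a,i}(u)\ \text{ for all }u,\qquad\text{and}\qquad c_{b,i}=\kappa_i\,c_{a,i}\ \text{ for some }\kappa_i\ge1.
\]
This combines the disadvantages in features and in cost that~\cite{mmdh} analyzes separately for thresholds.

\begin{theorem}\label{thm:gap}
Let $\Theta_0=\{\eta\}$, and suppose all costs are non-decreasing in the presented value. If $b$ is disadvantaged, then the social gap $\bup_b(r)-\bup_a(r)$ is non-negative and non-decreasing over feasible levels $r\ge0$.
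\end{theorem}
\begin{proof}
We use~\eqref{eq:target}, whose constraint is the same for both types. Both burdens vanish at $r=0$, so it suffices to prove monotonicity. Let $r<r'$. Let $\tau$ be optimal for $a$ at level $r$, and let $\tau'$ be optimal for $b$ at level $r'$.

With probability $s$, let $\sigma'$ and $\sigma$ be the pointwise maximum and minimum of $\tau$ and $\tau'$. Otherwise let $\sigma'=\tau$ and $\sigma=\tau'$. In both cases
\begin{align*}
T_\eta(\sigma')+T_\eta(\sigma)&=T_\eta(\tau)+T_\eta(\tau'),\\
T_a(\sigma')+T_b(\sigma)&\le T_a(\tau)+T_b(\tau').
\end{align*}
For the second line, note that wherever $\tau_i(u)<\tau'_i(u)$, the exchange moves an upward step from $b$ to $a$. By~\eqref{eq:monge} and $\kappa_i\ge1$, that step costs $a$ no more than it costs $b$.

If $\E T_\eta(\tau)\ge r'$, take $s=0$. Otherwise $\E T_\eta(\sigma')$ is below $r'$ at $s=0$ and at least $r'$ at $s=1$, so we can choose $s$ to make it equal $r'$. In either case $\sigma'$ is feasible at level $r'$, and the first line shows that $\sigma$ is feasible at level $r$. The second line gives $\bup_a(r')+\bup_b(r)\le\bup_a(r)+\bup_b(r')$.
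\end{proof}

The disparity can be extreme under best responses and almost absent otherwise.

\begin{corollary}\label{cor:gap}
Fix $\kappa>1$, and take $\gamma$ small enough that $\kappa(1-8\gamma)>1>3\kappa\gamma$. Add to the population of Theorem~\ref{thm:sep} a group $b$ of positives with the same feature distribution and $\kappa$ times the cost.

Against best responders, every deterministic classifier that rejects at least half of the negatives rejects a $1-o(1)$ fraction of group $b$. Against polynomial-time individuals, and assuming LWE, the hashed classifier is correct on a $1-o(1)$ fraction of every group and has social gap at most $3(\kappa-1)\gamma$.
\end{corollary}
\begin{proof}
We may assume that the classifier accepts some point. If half of the negatives have $b_f\ge1$, then concentration gives $m_-\ge1-\gamma$ for large $n$. By~\eqref{eq:means} and~\eqref{eq:sep}, $m_+\ge1-7\gamma$. By concentration again, all but $o(1)$ of group $b$ have burden at least $\kappa(1-8\gamma)>1$.

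Under the hashed classifier of Theorem~\ref{thm:sep}, group $b$ uses the same responses as the other positives at $\kappa$ times the cost. For all but $o(1)$ of its members this cost is below $3\kappa\gamma<1$.
\end{proof}

\section{Related Work}

\paragraph{Strategic Classification}
We build on the game of Hardt et al.~\cite{hmpw}, and on the studies of its externalities by Milli et al.~\cite{mmdh} and Hu et al.~\cite{hiv}. Theorem~\ref{thm:sep} does not contradict~\cite{mmdh}. Each of its features has a cost of the kind studied there, but the sum of these costs is not a function of one score.

Braverman and Garg~\cite{bg} show in one dimension that randomized decisions can remove the incentive to manipulate, at some loss of accuracy. Randomized rules and tests are studied further in~\cite{gg,prs}. Our lower bounds allow them, and Theorem~\ref{thm:sep} shows that hashing can do far better than any randomized classifier facing best responders.

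Other work includes the burden or the gap in the training objective~\cite{lr,kc}, withholds information about the classifier~\cite{dark,hr}, or adds audits~\cite{edv,ef}. Jagadeesan et al.~\cite{jmh} show that anticipating best responses yields the most burdensome threshold within a class of behavioral models, and they propose a model of noisy responses. We use no specific model of error, since our guarantees hold against every efficient search.

\paragraph{Computational Hardness}
Using hardness to deter manipulation goes back to Bartholdi et al.~\cite{btt}. Conitzer and Sandholm~\cite{cs} show that it can also improve on optimal truthful mechanisms. The closest work in learning is by Garg et al.~\cite{gjmm}, who construct classifiers that are robust only against polynomial-time attackers. Their data contain digital signatures, and their separations concern particular classifiers or efficient learners. Our data have no cryptographic structure, and our lower bound covers every classifier.

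Replacing a random challenge by a hash is the idea of Fiat and Shamir~\cite{fs}. Appendix~\ref{app} follows the approach of Holmgren et al.~\cite{hlr}, who combine the hash family of Peikert and Shiehian~\cite{ps} with error-correcting codes.

\paragraph{Persuasion and Hypothesis Testing}
The value of a costless claim followed by a random request for evidence is known from Glazer and Rubinstein~\cite{gr} and Sher~\cite{sher}. Example~\ref{ex:versatile} is in that tradition. Strausz~\cite{strausz} shows that stochastic mechanisms can help in screening when monotonicity constraints bind, which is the effect behind the difference between $\beta$ and $\bup$.

Barni and Tondi~\cite{bt} use optimal transport to determine when two i.i.d.\ sources can be told apart by their empirical distributions if an attacker may alter one of them. Their legitimate source never moves, so their setting corresponds to a burden of zero.

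\section{Discussion}

Our results need costs that add up over many cheap features, and an institution that knows which cost profiles it wants to exclude. The characterization under best responses also needs conditional independence and the likelihood condition. The constants in Theorem~\ref{thm:sep} are large. That theorem shows what is possible, and it does not estimate the gain in any application.

Hashing cannot remove every burden. Suppose everyone shares a cost $c(x,z)$ that obeys the triangle inequality, and the individual with features $x'$ must be excluded. Then the unavoidable burden of $x$ is at least $r-c(x',x)$. Someone who closely resembles an excluded person must pay under every procedure.

The burden under best responses thus has two parts. The first, $\beta_\theta$, arises because unqualified people can copy qualified ones, and no design avoids it. The second, $\bup_\theta-\beta_\theta$, pays for protection against searches that nobody can carry out, and an institution can eliminate it while publishing its entire decision rule.

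\appendix
\section{Proof of Lemma~\ref{lem:hash}(ii)}\label{app}

We use two published results.

\paragraph{Correlation intractability~\cite{ps}.}
Assume LWE. For every polynomial input length and every polynomial size bound, there is a keyed hash family $h$ with outputs in $\{0,1\}^\lambda$ and the following properties. Keys can be generated, and $h$ evaluated, in time polynomial in $\lambda$. For every circuit $C$ within the size bound, fixed independently of the key, a polynomial-size algorithm given the key finds $w$ with $h(w)=C(w)$ only with probability $\lambda^{-\omega(1)}$. (A family with shorter outputs can be padded with zeros.)

\paragraph{List decoding~\cite{stv}.}
For every constant $\rho>0$, concatenating a Reed--Solomon code with a Hadamard code gives a polynomial-time $\mathbb{F}_2$-linear map $E:\{0,1\}^\lambda\to\{0,1\}^J$ with $J\le\mathrm{poly}(\lambda)$. Given $v\in\{0,1\}^J$, one can list in polynomial time all $e$ such that $E(e)$ agrees with $v$ in at least $(1/2+\rho)J$ positions.

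\begin{proof}
We expand a short hash value by the code $E$. We then show that, for each lottery, a small circuit can guess any hash value that would make the lottery atypical.

\emph{Construction.} Let $\rho=\eps2^{-\ell}/(8L)$. Take $\lambda=\lfloor n^\zeta\rfloor$, with the constant $\zeta>0$ small enough that $J\le n$ for large $n$. Assign each feature $i$ a position $j(i)\in\{1,\dots,J\}$, using each position at most $\lceil n/J\rceil$ times.

Identify $\{0,1\}^\lambda$ with the field $\mathbb{F}_{2^\lambda}$, and fix $\omega_1,\dots,\omega_\ell$ that are linearly independent over $\mathbb{F}_2$. For a seed $e\in\mathbb{F}_{2^\lambda}$, define
\[
u(e)_i=\big(E(\omega_1e)_{j(i)},\dots,E(\omega_\ell e)_{j(i)}\big)\in\{0,1\}^\ell.
\]
Set $H(\mu)=u(h(\mu))$. The size bound for $h$ is chosen below.

\emph{Guessing a bad seed.} Fix $c$ and $\mu$. Call $e$ \emph{bad} if $|c(z(\mu,u(e)))-c(\mu)|\ge\eps$. The cost of feature $i$ is a function of its $\ell$ sampling bits with values in $[0,L/n]$. Let $\hat c_i(S)$, for $S\subseteq\{1,\dots,\ell\}$, be its Fourier coefficients. Then $|\hat c_i(S)|\le L/n$ and $\sum_i\hat c_i(\emptyset)=c(\mu)$.

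For nonempty $S$, let $\omega_S=\sum_{s\in S}\omega_s$, which is nonzero. Linearity of $E$ gives
\[
c(z(\mu,u(e)))-c(\mu)=\sum_{S\ne\emptyset}\sum_i\hat c_i(S)\,(-1)^{E(\omega_Se)_{j(i)}}.
\]
So if $e$ is bad, there are a nonempty $S$ and a sign $\xi\in\{\pm1\}$ such that
\[
\sum_{j=1}^JW_j\,(-1)^{E(\omega_Se)_j}\ge\eps2^{-\ell},
\qquad\text{where }W_j=\xi\sum_{i:\,j(i)=j}\hat c_i(S).
\]
Note that $|W_j|\le\lceil n/J\rceil L/n\le2L/J$. We can therefore draw bits $v_j$ with $\E(-1)^{v_j}=JW_j/(2L)$. The correlation
\[
R=\frac1J\sum_j(-1)^{v_j+E(\omega_Se)_j}
\]
has mean at least $4\rho$ and never exceeds $1$. Hence $R\ge2\rho$ with probability at least $2\rho$. In that event, $v$ agrees with $E(\omega_Se)$ in at least $(1/2+\rho)J$ positions.

Let $C$ be the following randomized circuit, with $c$ built in. On input $\mu$, it picks a nonempty $S$ and a sign $\xi$ uniformly and draws $v$. It then list-decodes $v$, picks a uniform entry of the list (or $0$ if the list is empty), and divides it by $\omega_S$. For every $\mu$, it outputs any given bad seed with probability at least $1/\mathrm{poly}(n)$. Drawing $v$ from fair coins changes this by an exponentially small amount. The size of $C$ is bounded by a polynomial in $\lambda$ that depends on neither $c$, nor $h$, nor the search algorithm. We take this polynomial as the size bound for $h$.

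\emph{Reduction.} Suppose a polynomial-size algorithm, given the key, outputs an atypical $\mu$ with probability $\delta_0$. In that event $h(\mu)$ is bad. So $C(\mu)=h(\mu)$ with probability at least $\delta_0/\mathrm{poly}(n)$, over the key and the independent coins of $C$. Some fixed choice of these coins does at least as well. Correlation intractability now gives $\delta_0/\mathrm{poly}(n)\le\lambda^{-\omega(1)}$, and hence $\delta_0=n^{-\omega(1)}$.
\end{proof}

\end{document}
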